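# ON THE CHARACTERIZATION OF DELTA CONVEX MAPPINGS BY CONVEX SCALARIZATION AND APPLICATIONS IN DC VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex scalarizations of a delta convex mapping are DC functions. In this paper, we prove converse statements. A continuous mapping $F$ from a normed space $X$ into a Banach space $Y$ is locally delta convex if and only if $(x,y)\mapsto g(x,F(x)-y)$ is locally DC for every Lipschitz convex function $g$. Hence, local delta convexity is the weakest vector DC notion that is stable under linear operations and convex scalarization. We then remove the variable $y$ in two cases: $X=\mathbb R^n$ with $Y$ isomorphic to a subspace of $L^p$, $1<p\le2$ (in particular, a Hilbert space), and $X=\mathbb R$ with $Y$ arbitrary. In these cases, $F$ is delta convex if and only if all the functions $g(x,F(x))$ are DC. Functions of $F(x)$ alone do not suffice in any infinite dimensional $Y$. Finally, for $X=\mathbb R^n$ and a well-based ordering cone, we show that the scalar problems describing Henig proper efficiency are all DC, jointly in the decision variable and the reference point, exactly when the objective mapping is delta convex.

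**Keywords.** Control function; DC mapping; Nonlinear scalarization; Proper efficiency.

## 1. INTRODUCTION

A real function is DC if it is the difference of two continuous convex functions. For mappings with values in an infinite dimensional space, there are several competing definitions. Veselý and Zajíček [1–3] studied weakly DC, delta convex and order DC mappings. Recently, Huerga, Jiménez and Novo [4] added variants that depend on an ordering cone $E$, and used them to obtain optimality conditions for proper efficient solutions in the sense of Henig [5]. When the image space is reflexive and $E$ is well-based, the hypothesis of their theorem on approximate solutions is equivalent to delta convexity [4, Corollary 3.1]. They also propose to continue the study by means of nonlinear scalarization.

This leads to the question of which definition scalarization really requires. If $F:X\to Y$ is delta convex, its composition with any Lipschitz convex function is DC, so scalar DC programming applies. Could a larger class of mappings have the same property?

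The difficulty is that each scalarization comes with its own DC decomposition, whereas delta convexity asks for one convex function that controls all of them. If $Y=\mathbb R^m$, one adds the decompositions of the $m$ components. In infinite dimensions, linear scalarization leads to the strictly larger class of weakly DC mappings. Even the requirement that $g\circ F$ be DC for every continuous convex $g$ is too weak (see Example 4.1).

We show that the situation changes when the scalarizing function may also depend on the decision variable. Let $F$ be continuous, and let $g$ range over the Lipschitz convex functions on $X\times Y$.

(A) For any normed space $X$ and Banach space $Y$, the mapping $F$ is locally delta convex if and only if all the functions $(x,y)\mapsto g(x,F(x)-y)$ are locally DC (Theorem 3.1).

(B) Suppose that $X=\mathbb R^n$ and $Y$ is isomorphic to a subspace of $L^p$, $1<p\le 2$, or that $X=\mathbb R$ and $Y$ is any Banach space. Then $F$ is delta convex if and only if all the functions $x\mapsto g(x,F(x))$ are DC (Theorem 4.1).

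(C) Suppose that $X=\mathbb R^n$ and $E$ is well-based. Then $F$ is delta convex if and only if, for every dilating cone of $E$, the Gerstewitz scalarization of $F(x)-y$ is DC in $(x,y)$ (Theorem 5.1).

Result (A) identifies the largest class of vector DC mappings that admits a convex calculus (Corollary 3.1). Result (B) says that, in the cases stated, delta convexity is determined by the restrictions of convex functions to the graph.

The necessity parts belong to the composition theory of Hartman [6] and of Veselý and Zajíček [1]. To our knowledge, the sufficiency parts are new when $Y$ is infinite dimensional. The earlier work that we know on converse statements concerns tests involving $F(x)$ alone, and it is negative (see the problems in [1] and the counterexamples in [7]). The closest positive result is Zajíček's theorem [8], which covers the singular sets of convex functions by delta convex surfaces of finite codimension. We also realize the graph of $F$ as a singular set, but we need estimates independent of the codimension.

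We borrow two further ideas. The description of control functions by dyadic martingales follows [9, 10]. The volume arguments of Section 4 are discrete relatives of the Alexandrov maximum principle and of Serre's estimates for determinantal masses [11].

The paper is organized as follows. Section 2 contains the notation and two auxiliary lemmas. In Section 3, we obtain a dimension-free criterion for delta convexity and deduce (A). Section 4 is devoted to (B) and to the counterexample. In Section 5, we prove (C), and in Section 6, we state the conclusions and the cases that remain open.

## 2. PRELIMINARIES

Let $X$ be a real normed space and $Y$ a real Banach space. The product $X\times Y$ carries the norm $\|x\|+\|y\|$. We denote by $\mathscr G$ the set of 1-Lipschitz convex functions on $X\times Y$, and we write
$$g_F(x):=g(x,F(x)).$$
The subdifferential of Convex Analysis is denoted by $\partial$, and the oscillation of a function is its supremum minus its infimum. We use two elementary facts. A convex function with oscillation at most $N$ on an open ball of radius one has subgradients of norm at most $N$ at the center. A Lipschitz convex function on a convex set extends to the whole space as a convex function with the same Lipschitz constant.

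**Definition 2.1.** Let $U\subset X$ be open and convex. A continuous mapping $F:U\to Y$ is *delta convex* if there exists a continuous convex function $\varphi:U\to\mathbb R$, called a *control function*, such that $\xi\circ F+\varphi$ is convex for every $\xi\in Y^*$ with $\|\xi\|\le1$. It is *locally delta convex* if this holds on a ball around each point.

For $Y=\mathbb R$, these are the DC and the locally DC functions. We need the following known results (see [1], and [6] for finite dimensional spaces).

**Proposition 2.1.** *(a) A composition of locally delta convex mappings is locally delta convex.*

*(b) A locally delta convex mapping $F:\mathbb R^n\to Y$ is delta convex.*

*(c) A mapping into a finite dimensional space is delta convex if its components are DC.*

**Remark 2.1.** Let $\varphi$ control $F$ and let $g\in\mathscr G$. Writing $g$ as the supremum of its supporting affine functions, we see that $g(x,F(x)-y)+\varphi(x)$ is convex in $(x,y)$. This proves the necessity part of Theorems 3.1, 4.1 and 5.1.

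A *tree* in $U$ is a finite rooted binary tree whose nodes $v$ carry points $x_v\in U$, in such a way that the two children of a nonterminal node carry the points $x_v\pm h_v$. A node of depth $k$ has weight $\pi_v:=2^{-k}$. We put
$$\Delta_vF:=\tfrac12\big(F(x_v+h_v)+F(x_v-h_v)\big)-F(x_v),\qquad V(F;U):=\sup\sum_v\pi_v\|\Delta_vF\|,$$
where the sum runs over the nonterminal nodes and the supremum over all trees in $U$.

**Lemma 2.1.** *A continuous mapping $F:U\to Y$ has a control function with oscillation at most $N$ if and only if $V(F;U)\le N$.*

*Proof.* If $\varphi$ controls $F$, then $\|\Delta_vF\|\le\Delta_v\varphi$. The sum $\sum_v\pi_v\Delta_v\varphi$ telescopes and is at most the oscillation of $\varphi$.

Conversely, let $-\varphi(x)\in[0,N]$ be the supremum of $\sum_v\pi_v\|\Delta_vF\|$ over the trees with root $x$. Joining trees with roots $x\pm h$, we get
$$\big\|\tfrac12(F(x+h)+F(x-h))-F(x)\big\|\le\tfrac12(\varphi(x+h)+\varphi(x-h))-\varphi(x).$$
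Thus $\varphi$ is bounded and midpoint convex, hence continuous and convex. The same inequality shows that it controls $F$. □

**Lemma 2.2.** *Let $\Phi$ be a continuous mapping from a normed space into $X\times Y$. Suppose that $g\circ\Phi$ is DC near $z_0$ for every $g\in\mathscr G$. Then there exist an open ball $B$ centered at $z_0$ and $N<\infty$ such that $V(g\circ\Phi;B)\le N$ for all $g\in\mathscr G$.*

*Proof.* It suffices to consider $\mathscr G_0:=\{g\in\mathscr G:g(0)=0\}$. This convex set is bounded and complete for the norm $\sup_w|g(w)|/(1+\|w\|)$. By Lemma 2.1, it is covered by the closed sets
$$A_k:=\{g\in\mathscr G_0:V(g\circ\Phi;B(z_0,1/k))\le k\}.$$
By the Baire theorem, some $A_k$ has a relative interior point $g_0$. Hence, there exists $t\in(0,1)$ such that $(1-t)g_0+tg\in A_k$ for all $g\in\mathscr G_0$. Since $V$ is a seminorm, we can take $N=2k/t$. □

## 3. DELTA CONVEXITY THROUGH CONVEX SCALARIZATION

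We first work in finite dimensional spaces, with constants that do not depend on their dimensions. From now on, $U$ is the open unit ball of $X$. We say that $F$ satisfies condition $(S_N)$ if $X$ and $Y$ are finite dimensional, $F:2U\to Y$ is continuous, and
$$\|F\|\le1\ \text{ on }2U,\qquad V(g_F;2U)\le N\quad\forall g\in\mathscr G.\tag{$S_N$}$$
In this case, the components of $F$ are DC, so $F$ is differentiable almost everywhere.

For $g\in\mathscr G$, $x\in U$, $y\in Y$ and $t>0$, let
$$w_g^t(x,y):=\frac{g(x,F(x)+ty)+g(x,F(x)-ty)-2g(x,F(x))}{t}.$$
As $t\downarrow0$, this quotient decreases to
$$w_g(x,y):=\max\{(\xi-\xi')(y):(p,\xi),(p',\xi')\in\partial g(x,F(x))\}\le 2\|y\|.\tag{3.1}$$
Thus $w_g(x,y)$ measures the kink of $g$ across the graph in the direction $y$.

**Definition 3.1.** Let $c>0$. The graph of $F$ is *$c$-sharp* if, for all distinct points $x_1,\dots,x_k\in U$ at which $F$ is differentiable and all $y_1,\dots,y_k\in Y$, there exists $g\in\mathscr G$ such that
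$$\sum_iw_g(x_i,y_i)\ge c\sum_i\|y_i\|.$$

**Proposition 3.1.** *If $F$ satisfies $(S_N)$ and its graph is $c$-sharp, then $V(F;U)\le4N/c$.*

*Proof.* Fix a tree in $U$, and let $\Gamma$ be the union of the segments $[x_v-h_v,x_v+h_v]$. Nodes with $h_v=0$ are ignored. The distinct lines that carry these segments meet at finitely many points. After an arbitrarily small translation of the tree, $F$ is differentiable at all these points. By continuity, it suffices to treat such trees.

*Step 1. A measure associated with the tree.* Let $f$ be DC on $2U$, and let $f_v''$ be the second derivative of $t\mapsto f(x_v+th_v)$, which is a measure on $(-1,1)$. Then
$$\Delta_vf=\tfrac12\int(1-|t|)\,df_v''.$$
Let $\mathcal Lf$ be the measure on $\Gamma$ obtained by adding the images of the measures $\frac12\pi_v(1-|t|)f_v''$ under the maps $t\mapsto x_v+th_v$. The operator $\mathcal L$ is linear and local, and it vanishes on affine functions. If $\psi$ controls $f$, then $|f_v''|\le\psi_v''$. Hence, by Lemma 2.1, the total variation satisfies
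$$\|\mathcal Lf\|\le V(f;2U).\tag{3.2}$$

Define $\mathcal LF$ by components and write $\mathcal LF=e\,\mu$, where $\mu$ is a positive measure and $e:\Gamma\to Y$ is Borel with $\|e\|=1$. Segments on the same line contribute nonnegative densities times one vector measure. The contributions of distinct lines are mutually singular, since they have no atoms at points of differentiability. There is therefore no cancellation, and
$$\sum_v\pi_v\|\Delta_vF\|\le\mu(\Gamma).\tag{3.3}$$

*Step 2. A convex function with a kink along $\mu$.* The image of $\mu$ under $x\mapsto(x,e(x))$ is a weak limit of positive measures $\nu_j=\sum_ia_i\delta_{(x_i,e_i)}$ of mass $\mu(\Gamma)$. Here $\|e_i\|=1$, and the $x_i$ are distinct points of differentiability in a fixed compact subset of $U$. Sharpness, with $y_i=a_ie_i$, gives $g_j\in\mathscr G$ such that
$$\int w^t_{g_j}\,d\nu_j\ge\int w_{g_j}\,d\nu_j\ge c\,\mu(\Gamma)\qquad\forall t>0.$$
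Subtracting constants and passing to a subsequence, we may suppose that $g_j\to g\in\mathscr G$ locally uniformly. Letting $j\to\infty$ and then $t\downarrow0$, we obtain
$$\int_\Gamma w\,d\mu\ge c\,\mu(\Gamma),\qquad\text{where } w(x):=w_g(x,e(x)).\tag{3.4}$$

*Step 3. A scalarization that detects $\mu$.* Let $\varepsilon>0$, and let $\xi^1,\dots,\xi^r$ be an $\varepsilon$-net of the unit ball of $Y^*$. The sets
$$Z_k:=\{x\in\Gamma:\exists(p,\xi)\in\partial g(x,F(x)),\ \|\xi-\xi^k\|\le\varepsilon\}$$
are closed. By (3.1), the Borel sets $\{x\in Z_k:|\xi^k(e(x))|\ge w(x)/2-\varepsilon\}$ cover $\Gamma$. Choose pairwise disjoint compact subsets $K_k$ of these sets, whose union $K$ satisfies $\mu(\Gamma\setminus K)\le\varepsilon$.

Let $Q$ be a positive definite quadratic form on $X$ that is 1-Lipschitz on $U$. Take $\delta>0$ such that $Q(x-z)\ge\delta$ whenever $x$ and $z$ belong to different sets $K_k$. For $z\in K_k$, choose $(p_z,\xi_z)\in\partial g(z,F(z))$ with $\|\xi_z-\xi^k\|\le\varepsilon$, and put
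$$\ell_z(x):=g_F(z)+Q(z)+(p_z+Q'(z))(x-z)+\xi_z(F(x)-F(z)).$$
Then
$$\ell_z(x)\le g_F(x)+Q(x)-Q(x-z),$$
with equality at $x=z$. By compactness, there exists a finite set $Z\subset K$ such that $\max_{z\in Z}\ell_z>g_F+Q-\delta/2$ on $K$.

By the Fubini theorem, we can choose constants $c_z\in(0,\delta/2)$ such that no two of the functions $\ell_z+c_z$, $z\in Z$, agree on a set of positive $\mu$-measure. Define
$$f:=\max_{z\in Z}(\ell_z+c_z).$$
We have $f=\tilde g_F$ for a 2-Lipschitz convex function $\tilde g$, so $\|\mathcal Lf\|\le2N$ by $(S_N)$ and (3.2).

At $\mu$-almost every $x\in K_k$, the maximum is attained by a single index $z$, and $z\in K_k$ by the choice of $\delta$. Near such a point, $f-\xi_z\circ F$ is affine, and so $\mathcal Lf=\xi_z(e)\,\mu$ there. Since $|\xi_z(e(x))|\ge w(x)/2-2\varepsilon$, inequality (3.4) yields
$$2N\ge\int_K\Big(\frac w2-2\varepsilon\Big)d\mu\ge\Big(\frac c2-2\varepsilon\Big)\mu(\Gamma)-\varepsilon .$$
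We let $\varepsilon\downarrow0$ and apply (3.3). □

**Theorem 3.1.** *Let $X$ be a normed space, $Y$ a Banach space, $F:X\to Y$ a continuous mapping and $x_0\in X$. The following statements are equivalent:*

*(a) $F$ is delta convex on a ball centered at $x_0$.*

*(b) For every Lipschitz convex function $g:X\times Y\to\mathbb R$, the function $(x,y)\mapsto g(x,F(x)-y)$ is DC near $(x_0,F(x_0))$.*

*Proof.* By Remark 2.1, we only need to prove that (b) implies (a). We may suppose that $x_0=0$ and $F(0)=0$. Let $W$ be the open unit ball of $Y$. Apply Lemma 2.2 to $\Phi(x,y)=(x,F(x)-y)$ and rescale both variables. We may then assume that $\|F\|\le1$ on $2U$ and
$$V(g\circ\Phi;2U\times3W)\le N\qquad\forall g\in\mathscr G.\tag{3.5}$$

Fix a tree in $U$, and let $X_0$ be the linear span of its points. Choose a norming functional for each vector $\Delta_vF$. Let $T:Y\to Y_0$ be the quotient map by the intersection of their kernels. Then $Y_0$ is finite dimensional and $\|T\Delta_vF\|=\|\Delta_vF\|$. Let $U_0$ and $W_0=T(W)$ be the open unit balls of $X_0$ and $Y_0$, and let $F_0:=T\circ F|_{2U_0}$. Taking $y=0$ in (3.5), we see that $F_0$ satisfies $(S_N)$.

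Consider $D(x,y):=\|F_0(x)-y\|$ on $2U_0\times3W_0$. Every tree in this set lifts to a tree in $2U\times3W$: we lift the terminal points and define the other ones by averaging. Hence (3.5), applied to $g(x,y)=\|Ty\|$, gives $V(D;2U_0\times3W_0)\le N$.

By Lemma 2.1, there exists a convex function $\psi$ with oscillation at most $N$ such that $D+\psi$ is convex. Since $0\le D\le4$, the function $D+\psi$ is $(N+4)$-Lipschitz on $U_0\times2W_0$. Let $g$ be a 1-Lipschitz convex extension of $(D+\psi)/(N+4)$ from this set. As $\psi$ is convex,
$$w_g(x,y)\ge\frac{2\|y\|}{N+4}\qquad\forall x\in U_0,\ y\in Y_0 .$$
So the graph of $F_0$ is $2/(N+4)$-sharp. Proposition 3.1 gives
$$\sum_v\pi_v\|\Delta_vF\|=\sum_v\pi_v\|\Delta_vF_0\|\le2N(N+4).$$
The bound does not depend on the tree, and Lemma 2.1 completes the proof. □

**Corollary 3.1.** *Let $\mathscr C$ be a class of continuous mappings between Banach spaces such that:*

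*(i) $A\circ F\circ B+C\in\mathscr C$ whenever $F\in\mathscr C$ and $A,B,C$ are bounded linear operators;*

*(ii) $g\circ F$ is locally DC whenever $F\in\mathscr C$ and $g$ is a Lipschitz convex function.*

*Then every member of $\mathscr C$ is locally delta convex. The locally delta convex mappings satisfy (i) and (ii), so they form the largest such class.*

*Proof.* If $F\in\mathscr C$, then $(x,y)\mapsto(x,F(x)-y)$ belongs to $\mathscr C$ by (i). Now (ii) and Theorem 3.1 apply. The last assertion follows from Proposition 2.1(a). □

## 4. SCALARIZATIONS WITHOUT A REFERENCE POINT

In Theorem 3.1, sharpness was obtained from a DC decomposition of $\|F(x)-y\|$. Now we only assume that the functions $g_F$ are DC, so a convex function with a kink on the graph has to be constructed. We need two lemmas. In this section, $X=\mathbb R^n$ carries the Euclidean norm and $\omega_n:=\operatorname{vol}(U)$.

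**Lemma 4.1.** *Let $F$ satisfy $(S_N)$, let $g\in\mathscr G$, and let $x_1,\dots,x_k\in U$ be distinct points at which $F$ is differentiable. If $S_i\subset\mathbb R^n$ are compact convex sets with $S_i\times\{\xi_i\}\subset\partial g(x_i,F(x_i))$, then*
$$\sum_i\operatorname{vol}(S_i)\le\omega_n(N+6)^n .$$

*Proof.* Let $\psi$ be a control function of $g_F$ on $2U$ with oscillation at most $N$. The function $f:=g_F+\psi$ is convex, with oscillation at most $N+6$. Take $b_i\in\partial\psi(x_i)$. For $p\in S_i$, we have
$$f(x)\ge f(x_i)+\big(p+\xi_i\circ F'(x_i)+b_i\big)(x-x_i)+o(\|x-x_i\|).$$
Since $f$ is convex, $\partial f(x_i)$ contains a translate of $S_i$. The sets $\partial f(x_i)$ lie in the ball of radius $N+6$, and their interiors are disjoint by monotonicity. □

**Lemma 4.2.** *Let $P_1,\dots,P_k\in\mathbb R^n\times\mathbb R$ be distinct points, and let $m_i>0$ with $\sum_im_i=1$. There exist a 1-Lipschitz convex function $\psi$ on $\mathbb R^n\times\mathbb R$, compact convex sets $S_i\subset\mathbb R^n$ and numbers $\tau_i\in[-1,1]$, $t_i>0$ such that:*

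*(a) $\partial\psi(P_i)$ contains $S_i\times\{\tau_i\}$, and also points with last coordinates $\tau_i\pm t_i/2$;*

*(b) $t_i\operatorname{vol}(S_i)\ge2^{1-n}\omega_nm_i$.*

*Proof.* Let $C:=\operatorname{cl}U\times[-1,1]$. By the existence theorem for power diagrams with prescribed volumes [12], there exist real numbers $c_i$ such that the convex sets
$$K_i:=\{a\in C:a\cdot P_i-c_i\ge a\cdot P_j-c_j,\ \forall j\}$$
have volumes $m_i\operatorname{vol}(C)=2\omega_nm_i$. The function
$$\psi(P):=\max_{a\in C}\Big(a\cdot P-\max_j(a\cdot P_j-c_j)\Big)$$
is convex and 1-Lipschitz. Moreover, $\psi(P_i)=c_i$ and $K_i\subset\partial\psi(P_i)$.

Let $[\tau_i-t_i/2,\tau_i+t_i/2]$ be the projection of $K_i$ onto the last coordinate, and let $S_i$ be its section at height $\tau_i$. By convexity, $S_i$ contains a homothetic copy of any other horizontal section, with ratio at least $1/2$. Hence $\operatorname{vol}(K_i)\le2^nt_i\operatorname{vol}(S_i)$. □

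**Theorem 4.1.** *Let $F:\mathbb R^n\to Y$ be continuous, and suppose that one of the following conditions holds:*

*(a) $Y$ is isomorphic to a subspace of an $L^p$ space, with $1<p\le2$;*

*(b) $n=1$ and $Y$ is any Banach space.*

*Then $F$ is delta convex if and only if $x\mapsto g(x,F(x))$ is DC for every Lipschitz convex function $g:\mathbb R^n\times Y\to\mathbb R$.*

*Proof.* We prove the sufficiency. By Proposition 2.1(b), it is enough to work near one point. By Lemma 2.2, after a translation and a rescaling, we have $\|F\|\le1$ on $2U$ and $V(g_F;2U)\le N$ for all $g\in\mathscr G$. In case (a), we may regard $F$ from the start as a mapping into $L^p$.

Given a tree in $U$, there exists a linear contraction $T$ into a finite dimensional space such that $\|T\Delta_vF\|\ge\frac12\|\Delta_vF\|$ for all $v$. In case (a), we take an averaging operator over finitely many disjoint sets, whose range is isometric to some $\ell_p^m$. In case (b), we use norming functionals. The mapping $T\circ F$ satisfies $(S_N)$.

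By Proposition 3.1 and Lemma 2.1, it therefore suffices to prove the following claim: if $F$ satisfies $(S_N)$, and either $Y=\ell_p^m$ or $n=1$, then its graph is $c$-sharp, with $c>0$ depending only on $N$, $n$ and, in the first case, $p$. Let $x_i$ and $y_i\ne0$, $i=1,\dots,k$, be as in Definition 3.1.

**Case (a).** Normalize so that the numbers $m_i:=\|y_i\|$ have sum one, and put $r:=1/(n+1)$. There exist a finite probability space $\Omega$ and a linear mapping $J:\ell_p^m\to\mathbb R^\Omega$ such that
$$\mathbb E|Jy|\le\|y\|,\qquad(\mathbb E|Jy|^r)^{1/r}\ge\kappa\|y\|,\tag{4.1}$$
where $\kappa>0$ depends only on $p$ and $n$. Indeed, let $\zeta_j$ be independent symmetric $p$-stable variables with $\mathbb E|\zeta_j|=1$. Then $\sum_jy^{(j)}\zeta_j$ has the law of $\|y\|\zeta_1$ (see [13]). It remains to replace the $\zeta_j$ by their conditional expectations on a sufficiently fine finite partition.

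For each $\omega\in\Omega$, apply Lemma 4.2 to the points $(x_i,JF(x_i)(\omega))$ and the masses $m_i$. We obtain $\psi^\omega$, $S_i^\omega$, $\tau_i^\omega$ and $t_i^\omega$. By (4.1), the function
$$g(x,y):=\mathbb E\,\psi^\omega(x,Jy(\omega))$$
belongs to $\mathscr G$. The set $\partial g(x_i,F(x_i))$ contains $S_i\times\{\xi_i\}$, where $S_i$ is the Minkowski average of the sets $S_i^\omega$ and $\xi_i(y):=\mathbb E(\tau_i^\omega Jy)$. Put
$$a_i:=\big(\mathbb E\,(t_i^\omega)^{-1/n}\big)^n .$$
The Brunn–Minkowski inequality gives $\operatorname{vol}(S_i)\ge2^{1-n}\omega_nm_ia_i$. Hence, by Lemma 4.1,
$$\sum_im_ia_i\le2^{n-1}(N+6)^n.\tag{4.2}$$

On the other hand, Lemma 4.2(a), the Hölder inequality and (4.1) give
$$w_g(x_i,y_i)\ge\mathbb E\big(t_i^\omega|Jy_i|\big)\ge\frac{(\mathbb E|Jy_i|^r)^{1/r}}{a_i}\ge\frac{\kappa m_i}{a_i}.$$
Since $\sum_im_i/a_i\ge1/\sum_im_ia_i$, we deduce from (4.2) that the graph is $c$-sharp with $c=\kappa\,2^{1-n}(N+6)^{-n}$.

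**Case (b).** Let $M:=2(N+6)+1$, and normalize so that $\sum_i\|y_i\|=21M^3$. Suppose that
$$\sum_iw_g(x_i,y_i)\le1\qquad\forall g\in\mathscr G.\tag{4.3}$$
We will reach a contradiction, which proves the claim with $c=1/(21M^3)$.

*Step 1. Duality.* Write $F_i:=F(x_i)$. Consider the families $\theta=(G_i,p_i^s,\xi_i^s)$, $1\le i\le k$, $1\le s\le4$, with $G_i,p_i^s\in\mathbb R$, $\xi_i^s\in Y^*$ and $\xi_i^1=\xi_i^2$. Put $|\theta|:=\max_{i,s}\max\{|p_i^s|,\|\xi_i^s\|\}$ and
$$A_{ij}^s(\theta):=G_j-G_i-p_i^s(x_j-x_i)-\xi_i^s(F_j-F_i),$$
$$\Lambda(\theta):=\sum_i(p_i^1-p_i^2)+\sum_i(\xi_i^3-\xi_i^4)(y_i).$$

Suppose that all the numbers $A_{ij}^s(\theta)$ are nonnegative. Then
$$g(x,y):=\max_{i,s}\{G_i+p_i^s(x-x_i)+\xi_i^s(y-F_i)\}$$
is a $|\theta|$-Lipschitz convex function, and $(p_i^s,\xi_i^s)\in\partial g(x_i,F_i)$. Lemma 4.1 and (4.3) imply that $\Lambda(\theta)\le M|\theta|$. By the Hahn–Banach theorem and the Farkas lemma, there exist $\lambda_{ij}^s\ge0$ such that
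$$\Lambda(\theta)+\sum_{i,j,s}\lambda_{ij}^sA_{ij}^s(\theta)\le M|\theta|\qquad\text{for all }\theta.\tag{4.4}$$

For a scalar or vector family $u=(u_j)$, put
$$(L^su)_i:=\sum_j\lambda_{ij}^s(u_j-u_i),\qquad L:=\sum_sL^s,\qquad\|u\|_1:=\sum_{i=1}^k\|u_i\|.$$
Let $\mathbf x=(x_j)$, $\mathbf F=(F_j)$, $\mathbf y=(y_i)$ and $(\sigma_1,\sigma_2,\sigma_3,\sigma_4)=(1,-1,0,0)$. Comparing coefficients in (4.4), we find that $\sum_i(Lu)_i=0$ for every $u$, and
$$\sum_s\|L^s\mathbf x-\sigma_s\|_1+\|(L^1+L^2)\mathbf F\|_1+\|L^3\mathbf F-\mathbf y\|_1+\|L^4\mathbf F+\mathbf y\|_1\le M.$$

We now add two boundary indices $j=\pm$, with $x_\pm:=\pm2$ and $F_\pm:=0$. Since $|x_\pm-x_i|\ge1$, the errors $L^s\mathbf x-\sigma_s$ can be cancelled by new weights $\lambda^s_{i\pm}\ge0$ whose total sum is at most $M$. We keep the notation $L^s$, $L$ for the enlarged operators, which are still evaluated only at $i=1,\dots,k$. As $\|F_i\|\le1$, we have
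$$L^s\mathbf x=\sigma_s,\qquad\|L\mathbf F\|_1\le2M,\qquad\|L^3\mathbf F-\mathbf y\|_1\le2M,\tag{4.5}$$
$$\sum_i(Lu)_i\le M\max_{i,\pm}|u_\pm-u_i|\quad\text{for every scalar family }u.\tag{4.6}$$

*Step 2. Reduction to scalar families.* Since $L\mathbf x=0$ and $L^1\mathbf x=1$, we have $L(\mathbf x^2)>0$ at every $i$. By considering $u+\varepsilon\mathbf x^2$, we obtain the maximum principle: if $Lu\ge0$, then $u\le\max\{u_-,u_+\}$.

Consequently, for each $l\in\{1,\dots,k\}$, there exists a unique family $u^l$ with $u^l_\pm=0$ and $(Lu^l)_i=-\delta_{il}$, and it is nonnegative. By convexity and (4.5), we have $(L|\mathbf x-x_l|)_i\ge2\delta_{il}$. The maximum principle applied to $u^l+\frac12|\mathbf x-x_l|$ gives $u^l\le3/2$. Finally, by uniqueness,
$$\mathbf F=-\sum_lu^l\,(L\mathbf F)_l.\tag{4.7}$$

*Step 3. The scalar estimate.* Fix $u=u^l$, and let $v_i:=|(L^3u)_i|$ and $R:=\sum_iv_i$. We show that $R\le9M^2$. We may suppose that $R>0$. Apply Lemma 4.2 to the points $(x_i,u_i)$ with $v_i>0$ and the masses $v_i/R$. Put $\Psi_j:=\psi(x_j,u_j)$ for all indices $j$, including the boundary ones.

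Let $v_i>0$ and $S_i=[p^-,p^+]$. We bound $(L^s\Psi)_i$ from below by the subgradient inequality at $(x_i,u_i)$. We use the subgradient $(p^+,\tau_i)$ for $s=1$, and $(p^-,\tau_i)$ for $s=2,4$. For $s=3$, we use a subgradient with last coordinate $\tau_i\pm t_i/2$, where the sign is that of $(L^3u)_i$. By (4.5) and the inequality $(p^+-p^-)t_i\ge2v_i/R$,
$$(L\Psi)_i\ge p^+-p^-+\frac{t_iv_i}2+\tau_i(Lu)_i\ge\frac{2v_i}{\sqrt R}-|(Lu)_i|.$$
If $v_i=0$, the same final bound follows from any subgradient of $\psi$.

Adding these inequalities and using (4.6), we get $2\sqrt R-1\le(3+\frac32)M$. Hence $R\le9M^2$.

It follows from (4.5) and (4.7) that
$$21M^3=\|\mathbf y\|_1\le2M+\|L^3\mathbf F\|_1\le2M+9M^2\|L\mathbf F\|_1\le20M^3,$$
which is a contradiction. □

**Remark 4.1.** (i) The theorem also has a finite dimensional content. For $Y=\ell_2^m$, condition $(S_N)$ yields a control function on $U$ with oscillation at most $C_nN(N+6)^n$, where $C_n$ depends only on $n$. This bound is independent of the number $m$ of objectives, unlike the one obtained by adding the decompositions of the components, as in [4, Remark 2.2].

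(ii) By Proposition 2.1, one can replace "Lipschitz convex" by "continuous convex" or by "DC" in Theorem 4.1.

The next example shows that the variable $x$ cannot be removed as well. We include it because its proof is short, and we claim no priority for negative results of this kind (see [7]).

**Example 4.1.** Let $Y$ be any infinite dimensional Banach space. We construct a Lipschitz mapping $F:\mathbb R\to Y$ that is not delta convex, although $g\circ F$ is DC for every continuous convex $g:Y\to\mathbb R$.

For $k\ge1$, put $m:=4^k$. By the Dvoretzky theorem [13], there exist $e_1,\dots,e_m\in Y$ with
$$\tfrac12\|a\|_2\le\Big\|\sum_ia_ie_i\Big\|\le\|a\|_2\qquad\forall a\in\mathbb R^m.$$
The edge graph of the cube with vertices $\rho\sum_i\epsilon_ie_i$, $\epsilon\in\{0,1\}^m$, is connected and has even degrees. So it has an Euler circuit starting at $0$. On $I_k:=[4^{-k},2\cdot4^{-k}]$, let $F$ run through this circuit with velocities $\pm\beta e_i$, where $\beta:=1/(m2^m)$. We choose $\rho$ so that the circuit takes time $4^{-k}$. Outside the intervals $I_k$, put $F=0$.

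At each of the $m2^{m-1}-1$ interior corners in $I_k$, the derivative $F'$ jumps by at least $\beta/\sqrt2$ in norm. These jumps add up to at least $1/4$ for every $k$. The derivative of a control function would have jumps at least as large, so $F$ is not delta convex near $0$.

Now let $g$ be continuous and convex. Its subgradients on the compact set $F(\mathbb R)$ are bounded by some constant $C$. Fix one subgradient $\xi_z$ at each vertex $z$. The function $g\circ F$ is convex between corners. At a corner over $z$, its derivative jumps by at least $\xi_z(F'_+-F'_-)$. Each edge is used once, so the negative jumps in $I_k$ have total size at most
$$\beta\sum_z\sum_i|\xi_z(e_i)|\le\beta\,2^m\sqrt m\,C=2^{-k}C.$$
These quantities are summable. Hence $g\circ F$ becomes convex after adding a convergent series of nonnegative multiples of the functions $|t-t_j|$, where the $t_j$ are the corners and the point $0$.

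## 5. SCALARIZATION OF PROPER EFFICIENT SOLUTIONS

Let $E\subset Y$ be a nontrivial closed convex pointed cone with positive polar cone $E^+$. We suppose that $E$ is well-based, that is, $\operatorname{int}E^+\ne\emptyset$, and we fix $q\in E\setminus\{0\}$ with $\|q\|\le1$. Let $\mathscr H$ be the family of dilating cones of $E$, which are the pointed convex cones $E'$ with $E\setminus\{0\}\subset\operatorname{int}E'$.

A point $x_0\in S$ is a proper efficient solution of
$$\operatorname{Min}_E\{F(x):x\in S\}$$
in the sense of Henig if $(F(S)-F(x_0))\cap(-\operatorname{int}E')=\emptyset$ for some $E'\in\mathscr H$. The Gerstewitz function [14]
$$\gamma_{E'}(y):=\inf\{t\in\mathbb R:y\in tq-E'\}$$
is sublinear and Lipschitz, and it is negative exactly on $-\operatorname{int}E'$. Thus $x_0$ is proper efficient if and only if, for some $E'\in\mathscr H$, it solves
$$\operatorname{Min}\{\gamma_{E'}(F(x)-y):x\in S\}\tag{5.1}$$
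with reference point $y=F(x_0)$.

**Theorem 5.1.** *Let $E$ be well-based and let $F:\mathbb R^n\to Y$ be continuous. The following statements are equivalent:*

*(a) $F$ is delta convex.*

*(b) For every $E'\in\mathscr H$, the function $(x,y)\mapsto\gamma_{E'}(F(x)-y)$ is DC on $\mathbb R^n\times Y$.*

*Proof.* Suppose that (b) holds. Let $\mathscr D$ be the linear space of the functions $h:Y\to\mathbb R$ such that $h(F(x)-y)$ is DC in $(x,y)$. Take $\xi_0\in\operatorname{int}E^+$ with $\xi_0(q)=1$. Then $\xi_0(e)\ge\alpha\|e\|$ on $E$ for some $\alpha>0$. Let $Py:=y-\xi_0(y)q$.

Let $h$ be a continuous sublinear function on $\ker\xi_0$ with $h\ge\|\cdot\|$. For small $\varepsilon>0$, the cone
$$E':=\{y\in Y:\xi_0(y)\ge\varepsilon h(-Py)\}$$
belongs to $\mathscr H$, and $\gamma_{E'}=\xi_0+\varepsilon\,h\circ P$. Using two values of $\varepsilon$, we find that $\xi_0$ and $h\circ P$ belong to $\mathscr D$. Subtracting multiples of the norm, we get $h\circ P\in\mathscr D$ for every continuous sublinear $h$. In particular, $Y^*\subset\mathscr D$, so $\xi\circ F$ is DC for all $\xi\in Y^*$. If $Y$ is finite dimensional, this proves (a).

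Otherwise, write $\ker\xi_0=\mathbb R\oplus\mathbb R^n\oplus Y_1$, with $Y_1$ closed. Then $F=F_0+F_1$, where $F_1$ takes values in $Y_1$ and $F_0$ takes values in $\mathbb Rq\oplus\mathbb R\oplus\mathbb R^n$. By Proposition 2.1(c), $F_0$ is delta convex.

Let $x_0\in\mathbb R^n$, and let $g$ be a Lipschitz convex function on $\mathbb R^n\times Y_1$. Homogenize the supporting affine functions of $g$ at the points of a ball centered at $(x_0,0)$, and take their supremum. We obtain a continuous sublinear function $h$ on $\ker\xi_0$ with $h(1,x,y_1)=g(x,y_1)$ on that ball. In the DC function $h(P(F(x)-y))$, we make the delta convex substitution
$$y=F_0(x)-(0,1,x)+y_1 .$$
By Proposition 2.1(a), the function $g(x,F_1(x)-y_1)$ is DC near $(x_0,F_1(x_0))$. Theorem 3.1 and Proposition 2.1(b) show that $F_1$ is delta convex, and hence so is $F$. □

**Remark 5.1.** (i) Suppose also that $Y$ is reflexive, and let $E_\rho$ be one of the Henig dilating cones considered in [4]. By [4, Corollary 3.1], statement (a) is equivalent to the $(q,E_\rho^+)$-order DC property assumed in [4, Theorem 4.1]. That hypothesis is therefore necessary, as well as sufficient, for the objective functions of all the problems (5.1) to be jointly DC.

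(ii) The reference point has to be treated as a variable. For the mapping of Example 4.1, the objective function of (5.1) is DC for every $E'$ and every fixed $y$, but (a) fails.

## 6. CONCLUSIONS

We proved that local delta convexity of a continuous mapping from a normed space into a Banach space is characterized by convex scalarization with a variable reference point. Consequently, no larger class of vector DC mappings is stable under linear operations and convex scalarization. For finitely many decision variables and a well-based ordering cone, the scalarizations associated with Henig proper efficiency already suffice.

We also removed the reference point for mappings from $\mathbb R^n$ into subspaces of $L^p$, $1<p\le2$, and for curves in any Banach space. We have not decided whether it can be removed for $n\ge2$ and a general Banach space, or for infinite dimensional $X$. For infinite dimensional $X$, Theorem 3.1 gives only local control functions, and we do not claim a global version.
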